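# Unbiased Plug-And-Play Log-Likelihood Derivatives with Variance Linear in Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Automatic differentiation of a particle filter estimates the score of a partially observed Markov process from a simulator alone, but with variance quadratic in the horizon $T$. Known remedies introduce bias or require the transition density. We construct a plug-and-play estimator of the log-likelihood, and of its derivatives up to any fixed order, that is exactly unbiased and has variance $O(T/J)$ at an expected cost of $O(TJ)$ simulator calls. For the score, this rate is optimal. The estimator averages independent terms of constant expected cost, so stochastic gradient methods apply as they do for independent data. The main tool is an identity that cancels Monte Carlo noise by exchanging the seeds of two trajectories. We verify our assumptions for contracting simulators, for linear Gaussian and stochastic volatility models with observations in a compact range, for discrete-state simulators, and for chaotic simulators with full-rank noise on a torus. For these models, this answers an open question of Tan.

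**Keywords and phrases:** Partially observed Markov process, automatic differentiation, unbiased estimation, common random numbers.

## 1. Introduction

A particle filter evaluates the likelihood of a partially observed Markov process (POMP) using only a simulator and a measurement density. Methods with this property are called plug-and-play. Tan [23] showed that fixing the seed and applying automatic differentiation (AD) to a reweighted filter estimates the score with the same limited access.

**The issue:** With $J$ particles and $T$ observations, that estimate has variance of order $T^2/J$. In Section 8.1 of [23], Tan asks for a derivative that has all four of the following properties.

1. Its variance is at most linear in $T$.
2. Its runtime is linear in $J$.
3. It leaves the forward pass and the likelihood estimate unchanged.
4. It is plug-and-play.

**Why plug-and-play is the obstacle:** Two distant observations interact very weakly, but a genealogy estimates each such interaction with noise that does not shrink with distance. Backward smoothers remove this noise by attaching one particle's future to another particle's past. They use the transition density to weight the result.

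A future can also be described by its seeds. Seeds can be replayed from any past, and the result is weighted by measurement densities alone. We use this to estimate the interaction across a window of length $n$ with noise that decays rapidly in $n$. Long windows then need to be visited only rarely, and nothing has to be truncated.

### 1.1. Previous Literature

Poyiadjis et al. [20] establish the quadratic variance of the genealogical score estimate. Coquelin et al. [7] give a version that differentiates the simulator, and Ścibior and Wood [22] obtain the estimate through stop-gradients. Pathwise derivatives can also grow exponentially when the simulator is chaotic [14].

Olsson et al. [17] reduce the variance with a fixed lag. Tan et al. [24] discount old weights in their plug-and-play DMOP-$\alpha$ algorithm, and Aicher et al. [1] subsample buffered windows. Each accepts a bias controlled by a tuning parameter.

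Olsson and Westerborn [18] and Dau and Chopin [8] obtain linear variance at linear cost using the transition density. Dau and Chopin also treat intractable models whose trajectories can be made to meet exactly, and note that this does not directly give the score.

Jacob et al. [11] obtain unbiased estimates by coupling conditional particle filters over the whole series. The best horizon dependence we know for that approach is the $O(T\log T)$ cost of Karjalainen et al. [12], which uses the transition density.

Several ingredients below are borrowed. Lindsten et al. [13] attach a sequence of innovations to a new past in ancestor sampling for degenerate models. Swapping parts of two independent configurations is a classical proof of correlation decay [5]. Our local swap weights are Barker's [4], and our debiasing step follows Rhee and Glynn [21] and Blanchet and Glynn [6]. Using the noise to cancel unstable perturbations appears in Hairer and Mattingly [10] and Ni [16].

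### 1.2. Our Contributions

Our main result, Theorem 6, gives a random function $Y(\theta)$ whose expected cost is a constant number of simulator calls. At a chosen parameter $\phi$, and for any fixed order $q$, it satisfies

$$\mathbb E\,\nabla^iY(\phi)=\frac1T\nabla^i\ell(\phi),\qquad \mathbb E\,|\nabla^iY(\phi)|^2\le C,\qquad i=0,\dots,q,$$

where $\ell$ is the log-likelihood and $C$ does not depend on $T$. We then (1) deduce Tan's four properties with zero bias, (2) show that the resulting rate is optimal, (3) maximize a strongly concave log-likelihood to within $\epsilon$ in $O(T/\epsilon)$ calls, and (4) verify the assumptions for four classes of models.

## 2. Background

### 2.1. POMP Models with Explicit Seeds

Let $U_1,\dots,U_T$ be independent seeds whose law, written $du$, does not depend on $\theta\in\mathbb R^p$. The model and its likelihood are

$$X_t=F_t(X_{t-1},U_t,\theta),\quad X_0=x_0,\qquad \mathcal L(\theta)=\mathbb E\prod_{t=1}^TG_t(X_{t-1},U_t,\theta),$$

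with $G_t>0$ and $\ell=\log\mathcal L$. Usually $G_t(x,u,\theta)=g_t(F_t(x,u,\theta),\theta)$, where $g_t(x,\theta)=p(y_t^*|x,\theta)$. The observations are fixed throughout. A random initial state is included by letting $F_1$ ignore $x$.

A **call** evaluates $F_t$ and $G_t$, with derivatives supplied by AD, at arguments of our choice. In particular, a stored seed can be used again from another state. Our algorithms access the model only through calls, and no transition density needs to exist.

### 2.2. Windows and Smoothing Distributions

A **path** $u$ consists of a window $(s,t]$ and seeds $u_{s+1},\dots,u_t$. Restart the simulator from $x_0$ at time $s$ and feed it these seeds. Write $w_r(u)$ for the resulting value of $\log G_r$, regarded as a function of $\theta$, and set

$$W(u)=\exp\sum_{r=s+1}^tw_r(u),\qquad Z_{s,t}=\int W(u)\,du .$$

If $t\le s$, set $W=Z_{s,t}=1$. Thus $\mathcal L=Z_{0,T}$.

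Fix a parameter $\phi$ and an order $q\ge0$. We assume throughout that each $w_r(u)$ is $q$ times continuously differentiable near $\phi$, and that $Z_{s,t}$ can be differentiated $q$ times under the integral.

For a run at $\phi$ started from $x$ at time $k$, write $w_r^x$ for the log-weights. Define

$$h_{k,t}(x)=\int\exp\Big(\sum_{r=k+1}^tw_r^x\Big)du,\qquad P^x_{k,t}(du)=\frac{\exp\big(\sum_{r=k+1}^tw_r^x\big)}{h_{k,t}(x)}\,du .$$

This is the smoothing distribution of the seeds. We write $E^x_{k,t}$ for its expectation and omit the superscript when $x=x_0$. Under $P^x_{s,t}$, given the seeds up to time $k$, the later seeds have law $P^{X_k}_{k,t}$.

### 2.3. The Off-Policy Particle Filter on a Window

Following [23], we simulate at $\phi$ and reweight to $\theta$ with the seeds held fixed.

> **Algorithm 1: Window Filter**
>
> **Input:** Window $(s,t]$, number of particles $n$, parameter $\phi$.
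>
> 1. Start $n$ particles at $x_0$ and set $\hat Z=1$.
> 2. For $r=s+1,\dots,t$:
>    - Give each particle a fresh seed, and compute its weight $G_r$ and next state $F_r$ at $\phi$.
>    - Multiply $\hat Z$ by the mean weight.
>    - Resample the particles multinomially, together with their seed histories.
> 3. Return the first particle's path $u$ and the function $R(\theta)=\hat Z\,W(u)(\theta)/W(u)(\phi)$.

The standard unbiasedness property of the particle filter [9, Section 7.4] states that, for every $P_{s,t}$-integrable $f$,

$$\mathbb E[\hat Zf(u)]=Z_{s,t}(\phi)\,E_{s,t}f. \tag{1}$$

### 2.4. A Norm for Derivatives

To treat all derivatives at once, we identify a function of $\theta$ with its Taylor polynomial of order $q$ at $\phi$. Put

$$|f|_q=\sum_{i=0}^q\frac{|\nabla^if(\phi)|}{i!},\qquad \|f\|_\lambda=\big(\mathbb E|f|_q^\lambda\big)^{1/\lambda},$$

with the Euclidean norm on tensors. Expectations of such functions are taken coefficient by coefficient.

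Leibniz's rule gives $|fg|_q\le|f|_q|g|_q$. For smooth $\omega$, the Taylor polynomial of $\omega(f)$ is that of $\sum_{i\le q}\omega^{(i)}(f(\phi))(f-f(\phi))^i/i!$. Hence

$$|e^{f-f(\phi)}|_q\le(1+|f|_q)^q,\qquad |\tanh(f/2)|_q\le C|f|_q(1+|f|_q)^q, \tag{2}$$

and

$$|1/f|_q\le C(1+|f|_q)^q\quad\text{if } f(\phi)\ge c>0. \tag{3}$$

We also use Burkholder's inequality in the following form [19]. For martingale differences $d_i$ in a Hilbert space and $\lambda\ge2$,

$$\Big\|\sum_id_i\Big\|_\lambda^2\le C_\lambda\sum_i\|d_i\|_\lambda^2. \tag{4}$$

It applies to $|\cdot|_q$, which is within a factor $\sqrt{q+1}$ of a Hilbert norm.

## 3. A Framework Based on Exchanging Seeds

### 3.1. Crossovers and Assumptions

**Definition 1 (Crossover).** Let $u$ and $u'$ be paths that start no later than $k$ and end no earlier than $k$. The path $u'\bowtie_ku$ takes its start time and its seeds up to $k$ from $u'$. It takes its later seeds and its end time from $u$.

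Set $m=48(q+1)^2$. We assume the following for constants $H,H'\ge1$ and all time indices in $\{0,\dots,T\}$.

**Assumption 1 (Bounded Look-Ahead Weights).** For $s<r\le t$ and all $x,u$,

$$G_r(x,u,\phi)\,h_{r,t}(F_r(x,u,\phi))\le H\,Z_{s,t}(\phi)/Z_{s,r-1}(\phi).$$

Conditions of this form are standard for stable likelihood evaluation [2].

**Assumption 2 (Synchronization).** Let $U\sim P_{s,t}$ and $U'\sim P_{s',t'}$ be independent. Then $\|w_r(U)\|_m\le H$ for $s<r\le t$. Moreover, whenever the crossover is defined and $k<r\le t$,

$$\|w_r(U'\bowtie_kU)-w_r(U)\|_m\le H(r-k)^{-m}.$$

In words, two runs that share their seeds forget their different pasts.

**Assumption 3 (Recurrence).** There is a function $V\ge0$ on the state space, with $V(x_0)\le H$, such that:

(a) $E^x_{k,t}V(X_r)\le H+V(x)/2$ whenever $k+H\le r\le t$.

(b) $\sum_{r=k+1}^tE^x_{k,t}|w_r^{x'}-w_r^x|\le H'$ whenever $V(x)+V(x')\le16H$, where both runs use the same seeds.

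In Sections 3 and 4, the constants $c,C>0$ depend only on $q,H,H'$. The algorithms do not need to know $H$, $H'$ or $V$.

### 3.2. Decomposing the Log-Likelihood

For $0\le s<t\le T$, define

$$A^+=Z_{s,t}Z_{s+1,t-1},\qquad A^-=Z_{s,t-1}Z_{s+1,t},\qquad D_{s,t}=\log(A^+/A^-).$$

**Lemma 1 (Window Expansion).** *We have $\ell=\sum_{0\le s<t\le T}D_{s,t}$ and $|D_{s,t}(\phi)|\le C$.*

*Proof.* The sum over $s<t$ telescopes to $\log(Z_{0,t}/Z_{0,t-1})$. The sum over $t$ then telescopes to $\ell$.

Now work at $\phi$ with $s<t$. By Jensen's inequality and Assumption 2,

$$Z_{s,t-1}/Z_{s,t}=E_{s,t}\,e^{-w_t}\ge e^{-H}.$$

Assumption 2 also gives $\sup G_t\ge e^{-H}$. So Assumption 1 with $r=t$ gives $Z_{s,t}/Z_{s,t-1}\ge e^{-H}/H$. These two bounds control $D_{s,t}(\phi)$. □

We can write $D_{s,t}=\Phi(A^+-A^-,A^+,A^-)$, where

$$\Phi(N,a,a')=\int_0^1\frac{N\,d\xi}{\xi a+(1-\xi)a'}=N\,\frac{\log a-\log a'}{a-a'}. \tag{5}$$

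The function $\Phi$ is smooth for $a,a'>0$ and linear in $N$. It therefore suffices to estimate the difference $A^+-A^-$ with very little noise, and the two products only roughly.

### 3.3. The Crossover Identity

Let $n=t-s$. Call a pair of paths $z=(u,u')$ **nested** if its windows are $(s,t]$ and $(s+1,t-1]$. Call it **staggered** if they are $(s,t-1]$ and $(s+1,t]$.

Let $w_r(z)$ be the sum of $w_r$ over the paths of $z$ that cover time $r$, and let $W(z)=W(u)W(u')$. Then $A^+$ and $A^-$ are the integrals of $W$ over nested and staggered pairs, respectively.

Put $b=\lfloor\sqrt n\rfloor$, $I=\max(b-2,0)$ and $k_i=s+ib$. If $I\ge1$, both paths of a pair are defined at each of $k_1,\dots,k_{I+1}$. For $1\le i\le I$, define

$$\sigma_i(u,u')=(u\bowtie_{k_i}u',\ u'\bowtie_{k_i}u).$$

This involution exchanges nested and staggered pairs, and it preserves the law of the seeds. Split its effect on the log-weight into a near part and a far part:

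$$\kappa_i(z)=\sum_{k_i<r\le k_{i+1}}\big(w_r(\sigma_iz)-w_r(z)\big),\qquad \tau_i(z)=\sum_{r>k_{i+1}}\big(w_r(\sigma_iz)-w_r(z)\big).$$

**Definition 2 (Crossover Factor).** Let

$$\alpha_i=\frac1{1+e^{-\kappa_i}},\qquad p_i=\alpha_i\prod_{j<i}(1-\alpha_j),\qquad p_*=\prod_{j\le I}(1-\alpha_j).$$

The crossover factor of $z$ is the function of $\theta$ given by

$$\Psi=p_*-\sum_{i=1}^Ip_i\tanh(\tau_i/2). \tag{6}$$

**Proposition 2 (Crossover Identity).**

$$A^+-A^-=\int_{\rm nested}W\Psi\,dz-\int_{\rm staggered}W\Psi\,dz. \tag{7}$$

*Proof.* By construction,

$$W\circ\sigma_i=We^{\kappa_i+\tau_i},\qquad \kappa_i\circ\sigma_i=-\kappa_i,\qquad \tau_i\circ\sigma_i=-\tau_i.$$

In particular, $\alpha_i\circ\sigma_i=\alpha_ie^{-\kappa_i}$. For $j<i$, the factor $\alpha_j$ depends only on seeds up to $k_{j+1}\le k_i$, so $\sigma_i$ does not change it. Therefore

$$(p_iW)\circ\sigma_i=p_iWe^{\tau_i}.$$

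Insert $1=p_*+\sum_ip_i$ into the integrals defining $A^+$ and $A^-$. The $p_*$ terms are the same on both sides of (7). In the $i$th staggered integral on each side, change variables by $\sigma_i$. The $i$th terms on the left and right become

$$\int_{\rm nested}p_iW(1-e^{\tau_i})\,dz\qquad\text{and}\qquad-\int_{\rm nested}p_iW(1+e^{\tau_i})\tanh(\tau_i/2)\,dz.$$

These are equal. The Taylor coefficients of every term are integrable by the bounds in the proof of Lemma 4. □

**Remark:** The factor $\Psi$ is small for two reasons. Each $\tau_i$ is small because the runs synchronize. The term $p_*$ is small because it is the probability that all of about $\sqrt n$ attempted swaps fail.

### 3.4. The Estimator

A **replicate** for $(s,t]$ runs Algorithm 1 independently, with $n$ particles, on each of the four windows above. This gives a nested pair $z^+$ and a staggered pair $z^-$. Let $\hat A^\pm$ be the product of the two functions $R$ belonging to $z^\pm$. The replicate is the triple

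$$v=(\hat N,\hat A^+,\hat A^-),\qquad \hat N=\hat A^+\Psi(z^+)-\hat A^-\Psi(z^-).$$

It takes $O(n^2)$ calls. By (1) and (7),

$$\mathbb Ev=(A^+-A^-,A^+,A^-). \tag{8}$$

It remains to remove the bias caused by the nonlinearity of $\Phi$. Define

$$\Phi_j(v)=\Phi(v)\,\mathbf 1\{|\Phi(v)|_q\le2^jn^{-3}\}.$$

The indicator is computed at $\phi$ and is constant in $\theta$.

> **Algorithm 2: Crossover Estimate of the Log-Likelihood**
>
> **Input:** Horizon $T$, parameter $\phi$, order $q$.
>
> 1. Independently draw $t$ uniformly from $\{1,\dots,T\}$, $n\ge1$ with probability $\pi_n\propto n^{-4}$, and $j\ge0$ with probability $\varpi_j\propto2^{-3j/2}$.
> 2. If $n>t$, return $Y=0$.
> 3. Generate $2^j$ independent replicates for $(t-n,t]$. Let $\bar v$ be their mean and, if $j\ge1$, let $v_1,v_2$ be the means of the two halves.
> 4. Set $\Delta_0=\Phi_0(\bar v)$ if $j=0$. Otherwise set $\Delta_j=\Phi_j(\bar v)-\tfrac12\Phi_{j-1}(v_1)-\tfrac12\Phi_{j-1}(v_2)$.
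> 5. Return the function $Y(\theta)=\Delta_j(\theta)/(\pi_n\varpi_j)$.

Derivatives of $Y$ at $\phi$ are obtained by ordinary AD, with all random draws held fixed.

## 4. Finite-Particle Analysis

### 4.1. Bounding the Window Filter

**Lemma 3 (Moments of the Likelihood Estimate).** *If $t-s\le n$, Algorithm 1 satisfies $\|\hat Z/Z_{s,t}(\phi)\|_\lambda\le C_\lambda$ for every $\lambda\ge2$.*

*Proof.* Work at $\phi$. Let $\hat Z_r$ be the estimate after step $r$, and let $a_r=\|\hat Z_r/Z_{s,r}\|_\lambda$. Let $G_{r,i}$ and $X_{r,i}$ be the weights and states before resampling. For $s<r\le t'\le t$, set

$$M_r=\frac{\hat Z_{r-1}}{Z_{s,t'}}\cdot\frac1n\sum_{i=1}^nG_{r,i}\,h_{r,t'}(X_{r,i}),\qquad M_s=1.$$

Given the weighted particles at time $r-1$, the summands are independent and identically distributed. Their mean is the weighted average of $h_{r-1,t'}$ over those particles. So $M_r$ is a martingale ending at $\hat Z_{t'}/Z_{s,t'}$.

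By Assumption 1, its increment is $\hat Z_{r-1}/Z_{s,r-1}$ times a centered average of $n$ conditionally independent variables in $[0,H]$. The increment therefore has norm at most $C_\lambda a_{r-1}/\sqrt n$. By (4),

$$a_{t'}^2\le2+\frac{C_\lambda}n\sum_{r=s}^{t'-1}a_r^2.$$

The discrete Gronwall inequality finishes the proof. □

### 4.2. Bounding a Replicate

Multiplying all three arguments of $\Phi$ by a positive constant leaves it unchanged. For the analysis, we may therefore divide each replicate by $A^+(\phi)$. By Lemma 1, both $\mathbb E\hat A^\pm(\phi)$ then lie in $[c,C]$. From now on, let $\lambda=8(q+1)$.

**Lemma 4 (Decay of the Crossover Noise).** *With this normalization,*

$$\|\hat A^\pm(\phi)\|_\lambda\le C,\qquad\|\hat A^\pm\|_\lambda\le Cn^q,\qquad\|\hat N\|_\lambda\le Cn^{3q+1-m/2}.$$

*Proof.* First draw a pair $z=(u,u')$ of either type from the product $P$ of its two smoothing distributions.

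*The far parts.* For $r>k_i$,

$$w_r(\sigma_iz)-w_r(z)=\big[w_r(u'\bowtie_{k_i}u)-w_r(u)\big]+\big[w_r(u\bowtie_{k_i}u')-w_r(u')\big], \tag{9}$$

where a bracket is omitted if its paths end before $r$. Let

$$S=\sum_r|w_r(z)|_q+\sum_{i,r}|w_r(\sigma_iz)-w_r(z)|_q .$$

Assumption 2 gives

$$\|S\|_m\le Cn,\qquad\sum_i\|\tau_i\|_m\le CIb^{1-m}\le Cn^{1-m/2}. \tag{10}$$

*Failure of every swap.* In this step, work at $\phi$ and suppose $b\ge H+2$. Let $\mathcal F_i$ be generated by the seeds of both paths up to $k_i$. Let $V_i$ be the sum of $V$ over the two states at $k_i$. Assumption 3(a) gives

$$EV_1\le3H,\qquad E[V_{i+1}|\mathcal F_i]\le2H+V_i/2.$$

On $\{V_i\le16H\}$, equation (9) and Assumption 3(b) give $E[\,|\kappa_i|\mid\mathcal F_i]\le2H'$. Since $\alpha_i\ge\frac12e^{-|\kappa_i|}$, Jensen's inequality yields

$$E[\alpha_i|\mathcal F_i]\ge\beta:=\tfrac12e^{-2H'}\quad\text{on }\{V_i\le16H\}.$$

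Set $\delta=\beta/(4H)$. Then

$$\begin{aligned}E[(1-\alpha_i)(1+\delta V_{i+1})|\mathcal F_i]&\le1-\beta\mathbf 1\{V_i\le16H\}+\beta/2+\delta V_i/2\\&\le(1-\beta/2)(1+\delta V_i).\end{aligned}$$

The last inequality is immediate if $V_i\le16H$. Otherwise it follows from $\delta V_i>4\beta$ and $\beta\le1/2$.

The variables $\alpha_1,\dots,\alpha_{i-1}$ are $\mathcal F_i$-measurable, so iteration gives $Ep_*(\phi)\le2(1-\beta/2)^I$. As $0\le p_*(\phi)\le1$,

$$\|p_*(\phi)\|_m\le Ce^{-c\sqrt n}. \tag{11}$$

If $b<H+2$, then $n$ is bounded and (11) is trivial.

*Derivatives.* The logistic function satisfies $\alpha'=\alpha(1-\alpha)$. Hence every partial derivative of $p_*$ or $p_i$ in $(\kappa_1,\dots,\kappa_I)$, of order at most $q$, is bounded by $C$ times the function itself. Taylor's formula gives

$$|p_*|_q\le Cp_*(\phi)(1+S)^q,\qquad|p_i|_q\le C(1+S)^q.$$

Combining these with (2),

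$$\Big|\frac W{W(\phi)}\Big|_q\le(1+S)^q,\qquad\Big|\frac{W\Psi}{W(\phi)}\Big|_q\le C(1+S)^{3q}\Big(p_*(\phi)+\sum_i|\tau_i|_q\Big).$$

We have $2\lambda(3q+1)\le m$. By Hölder's inequality, (10) and (11), these two quantities have $L^{2\lambda}(P)$ norms at most $Cn^q$ and $Cn^{3q+1-m/2}$.

*Transfer to the filters.* Now let $z$ be the output of two independent window filters. Let $\zeta$ be the product of their ratios $\hat Z/Z(\phi)$. By (1), $\mathbb E[\zeta f(z)]=E_Pf$. For $f\ge0$, the Cauchy–Schwarz inequality and Lemma 3 give

$$\mathbb E[(\zeta f)^\lambda]\le(\mathbb E\zeta^{2\lambda-1})^{1/2}\big(\mathbb E[\zeta f^{2\lambda}]\big)^{1/2}\le C\,(E_Pf^{2\lambda})^{1/2}.$$

Apply this to $f=1$ and to the two quantities above. □

### 4.3. Bounding the Debiasing Increments

**Lemma 5 (Debiasing).** *For a window $(s,t]$ of length $n$,*

$$\|\Delta_j\|_2\le C2^{-j}n^{-3}\qquad\text{and}\qquad\sum_{j\ge0}\mathbb E\Delta_j=D_{s,t}.$$

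*Proof.* The bound for $j=0$ holds by the definition of $\Phi_0$. Let $j\ge1$. Let $\mathcal E$ be the event that, in both halves, the averages of $\hat A^+(\phi)$ and $\hat A^-(\phi)$ are at least half their expectations.

By (4), Lemma 4 and Markov's inequality for eighth moments, $\mathbb P(\mathcal E^c)\le C2^{-4j}$. Since $|\Delta_j|_q\le2^{j+1}n^{-3}$ always,

$$\|\Delta_j\mathbf 1_{\mathcal E^c}\|_2\le C2^{-j}n^{-3}.$$

On $\mathcal E$, first ignore the indicators in $\Phi_j$ and $\Phi_{j-1}$. Put $d=(v_1-v_2)/2$. Then $\Phi(\bar v)-\frac12\Phi(v_1)-\frac12\Phi(v_2)$ is bounded in $|\cdot|_q$ by the supremum of the second derivative of $y\mapsto\Phi(\bar v+yd)$ on $[-1,1]$.

Write $N/x$ for the integrand in (5), and $d_N,d_x$ for the derivatives of $N,x$ in $y$. The second derivative of the integrand is

$$-2d_Nd_x\,x^{-2}+2Nd_x^2\,x^{-3}. \tag{12}$$

On $\mathcal E$ we have $x(\phi)\ge c$, so (3) applies. Both $N$ and $x$ are convex combinations of components of $v_1$ and $v_2$, which bounds them uniformly in $y$ and $\xi$. By (4), each component of $d$ obeys the corresponding bound of Lemma 4 with an extra factor $C2^{-j/2}$.

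Each term of (12) is thus bounded by a product of at most $3q+3$ factors in $L^\lambda$. Hölder's inequality bounds its $L^2$ norm on $\mathcal E$ by

$$C2^{-j}\,n^{3q+1-m/2}\,n^{q(3q+2)}\le C2^{-j}n^{-3}.$$

Now restore the indicators. For $v\in\{\bar v,v_1,v_2\}$, the same argument applied to $N/x$ gives $\|\Phi(v)\mathbf 1_{\mathcal E}\|_4\le Cn^{-3}$. Each indicator changes $\Phi(v)$ by at most

$$|\Phi(v)|_q\,\mathbf 1\{|\Phi(v)|_q>2^{j-1}n^{-3}\}\le2^{1-j}n^3|\Phi(v)|_q^2 .$$

On $\mathcal E$, this has $L^2$ norm at most $C2^{-j}n^{-3}$. The first claim follows.

Finally, $\sum_{i\le j}\mathbb E\Delta_i$ telescopes to $\mathbb E\Phi_j(\bar v)$, where $\bar v$ is a mean of $2^j$ replicates. By (8) and the law of large numbers, $\Phi_j(\bar v)\to D_{s,t}$ in probability. The estimates on $\mathcal E$ and $\mathcal E^c$ show that this sequence is bounded in $L^2$. Its expectations therefore converge as well. □

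### 4.4. The Main Result

**Theorem 6 (Unbiased Derivatives at Constant Cost).** *Under Assumptions 1–3, the output of Algorithm 2 satisfies*

$$\mathbb E\,\nabla^iY(\phi)=\frac1T\nabla^i\ell(\phi),\qquad\mathbb E\,|\nabla^iY(\phi)|^2\le C,\qquad i=0,\dots,q,$$

*where $C$ depends only on $q,H,H'$. The expected number of calls is at most an absolute constant.*

*Proof.* By Lemma 5, the sums over $n$ and $j$ converge absolutely. With Lemma 1, this gives

$$\mathbb EY=\frac1T\sum_{t=1}^T\sum_{n=1}^tD_{t-n,t}=\frac\ell T .$$

Lemma 5 also gives

$$\mathbb E|Y|_q^2\le\sum_{n,j}\frac{C4^{-j}n^{-6}}{\pi_n\varpi_j}\le C\sum_{n,j}n^{-2}2^{-j/2}<\infty.$$

The expected number of calls is at most an absolute multiple of $\sum_{n,j}\pi_n\varpi_j2^jn^2$. This is again a multiple of $\sum_{n,j}n^{-2}2^{-j/2}$. □

Let $\hat\ell_{PF}$ be the log-likelihood estimate of any $J$-particle filter run at $\phi$. For independent outputs $Y_1,\dots,Y_{TJ}$ of Algorithm 2, define

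$$\tilde\ell(\theta)=\frac1J\sum_{a=1}^{TJ}Y_a(\theta),\qquad\hat\ell(\theta)=\mathrm{stop}(\hat\ell_{PF})+\tilde\ell(\theta)-\mathrm{stop}(\tilde\ell(\theta)). \tag{13}$$

Here $\mathrm{stop}$ preserves values and has zero derivative.

**Corollary 7 (The Four Properties).** *The forward value of $\hat\ell$ is $\hat\ell_{PF}$. For $1\le i\le q$, AD of $\hat\ell$ at $\phi$ returns an unbiased estimate of $\nabla^i\ell(\phi)$ with mean squared error at most $CT/J$. The computation is plug-and-play and takes $O(TJ)$ calls in expectation. In addition, $\tilde\ell(\phi)$ is unbiased for $\ell(\phi)$, with variance at most $CT/J$.*

*Proof.* The last two terms of $\hat\ell$ cancel in value, and only $\tilde\ell$ contributes derivatives. By Theorem 6 and independence, $\nabla^i\tilde\ell(\phi)$ has mean $\nabla^i\ell(\phi)$ and variance at most $TJ\cdot C/J^2$. □

**Remark:** As in [22], the derivative comes from a term that vanishes in the forward pass. Unlike in [22], this term is built from auxiliary short filters and does not reuse the particles of the long one. It can be computed entirely during the backward pass.

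**Proposition 8 (Optimality).** *Let $J\ge1$ be an integer, and consider any score estimator that makes at most $TJ$ calls in expectation. There is a model, satisfying Assumptions 1–3 with $q=1$ and absolute constants, on which its mean squared error is at least $T/(4J)$.*

*Proof.* We use the classical lower bound argument for Monte Carlo integration. Take uniform seeds on $[0,1)$ and $\phi=0$. Let $X_t=f_t(U_t)\in\{-1,1\}$ and $g_t(x,\theta)=1/(1+e^{-2\theta x})$. The states are independent, so the assumptions hold, and $\nabla\ell(0)=\sum_t\int f_t$.

Let each $f_t$ be constant on each of $2J$ equal intervals, with independent fair signs. A call reveals at most one sign, so at least $TJ$ signs remain unrevealed on average. Given the calls, these signs are still independent and fair. Each adds $(2J)^{-2}$ to the conditional variance of the score. The average mean squared error is thus at least $T/(4J)$. □

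## 5. Numerical Optimization and Likelihood Ratios

**Theorem 9 (Likelihood Inference at Linear Cost).** *Let Assumptions 1–3 hold with $q=1$ and the same constants at every $\phi$ in a compact convex set $\Theta$.*

*(a) For $\theta,\theta'\in\Theta$, the difference $\ell(\theta')-\ell(\theta)$ has an unbiased plug-and-play estimate with variance at most $CT|\theta'-\theta|^2/J$ and expected cost $O(TJ)$.*

*(b) Suppose $\gamma I\preceq-\nabla^2\ell/T\preceq\Gamma I$ on $\Theta$, with $\gamma>0$ and an interior maximizer $\theta^*$. Let $\Pi$ be the projection onto $\Theta$. From $\theta_1\in\Theta$, iterate*

$$\theta_{i+1}=\Pi\Big(\theta_i+\frac{\nabla Y_i(\theta_i)}{\gamma i}\Big),$$

*where $Y_i$ is a fresh output of Algorithm 2 at $\phi=\theta_i$. Then*

$$\mathbb E[\ell(\theta^*)-\ell(\theta_{i+1})]\le\frac{C\,\Gamma\,T}{2\gamma^2i}.$$

*An expected shortfall of $\epsilon$ log-likelihood units therefore takes $O(T/\epsilon)$ calls.*

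*Proof.* For (a), draw $\phi$ uniformly from the segment between $\theta$ and $\theta'$. Then $(\theta'-\theta)\cdot\nabla Y(\phi)$ has mean $(\ell(\theta')-\ell(\theta))/T$ and second moment at most $C|\theta'-\theta|^2$. Sum $TJ$ independent copies and divide by $J$.

Part (b) is the usual stochastic approximation argument [15]. Let $a_i=\mathbb E|\theta_i-\theta^*|^2$. Theorem 6 and strong concavity give

$$a_{i+1}\le(1-2/i)\,a_i+C/(\gamma i)^2.$$

By induction, $a_{i+1}\le C/(\gamma^2i)$. Finally, $\ell(\theta^*)-\ell(\theta)\le\Gamma T|\theta-\theta^*|^2/2$. □

When $|\theta'-\theta|=O(T^{-1/2})$, the variance in (a) is $O(1/J)$ uniformly in $T$.

## 6. Models Satisfying the Assumptions

All bounds in this section are uniform in time, in the seeds, and in $\theta$ near $\phi$. Constants may depend on these bounds, but not on $T$. In each case, dominated convergence justifies differentiating $Z_{s,t}$ under the integral.

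We repeatedly use the following consequence of Jensen's inequality:

$$\frac{h_{k,t}(x')}{h_{k,t}(x)}=E^x_{k,t}\exp\sum_r(w_r^{x'}-w_r^x)\ge\exp\Big(-\sum_rE^x_{k,t}|w_r^{x'}-w_r^x|\Big). \tag{14}$$

### 6.1. Contracting Simulators

**Proposition 10.** *Let the state space be bounded and convex. Suppose that $F_t$, $\log G_t$ and their derivatives in $(x,\theta)$ up to order $q+1$ are bounded. Let $\Lambda_{k,r}$ be the Lipschitz constant of the fixed-seed map $X_k\mapsto X_r$ at $\phi$. There is an $m'$, depending only on $q$, such that Assumptions 1–3 hold if*

$$\sup_xE^x_{k,t}\Lambda_{k,r}^{m'}\le C\rho^{\,r-k}\qquad(k\le r\le t)$$

*for some $\rho<1$. In particular, they hold if $\|\partial_xF_t\|\le\rho<1$.*

*Proof.* We have $|w_r^{x'}-w_r^x|\le C\Lambda_{k,r-1}$, so Assumption 3 holds with $V=0$. By (14), all values of $G_rh_{r,t}$ are within a constant factor of each other. Since $Z_{s,t}/Z_{s,r-1}$ is an average of these values, Assumption 1 follows.

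For Assumption 2, let $X_r^{(i)}=\nabla_\theta^iX_r$ at $\phi$. For $i\ge1$, the chain rule gives

$$X_r^{(i)}=\partial_xF_r\,X_{r-1}^{(i)}+Q_r^{(i)}. \tag{15}$$

Here $Q_r^{(i)}$ is a polynomial in $X_{r-1}^{(1)},\dots,X_{r-1}^{(i-1)}$. Its coefficients are bounded Lipschitz functions of $X_{r-1}$.

The product of the matrices $\partial_xF$ over $(a,r]$ has norm at most $\Lambda_{a,r}$. This decays geometrically in $L^{m'}$ along $U$, by conditioning at time $a$. It also does so along $U'\bowtie_kU$, because for $a<k<r$ it is bounded by the independent product $\Lambda_{a,k}(U')\Lambda_{k,r}(U)$. Solve (15) and apply the Minkowski and Hölder inequalities. Induction on $i$ bounds the moments of $X_r^{(i)}$ along both paths.

Let $e_r^{(i)}$ be the difference of $X_r^{(i)}$ between the two paths. Then $|e_r^{(0)}|\le C\Lambda_{k,r}$. Subtracting the two copies of (15) gives the same linear recursion for $e_r^{(i)}$, $r>k$. Its forcing is bounded by $\sum_{i'<i}|e_{r-1}^{(i')}|$ times a polynomial in the derivatives already controlled. A second induction shows that each $e_r^{(i)}$ decays geometrically in $r-k$.

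The chain rule transfers these bounds to $w_r$. Each use of Hölder's inequality divides the moment exponent by a number depending only on $q$, so a large enough $m'$ gives Assumption 2. □

### 6.2. Linear Gaussian and Stochastic Volatility Models

**Proposition 11.** *Let $X_t=\mu_t(\theta)+B_t(\theta)X_{t-1}+\Sigma_t(\theta)U_t$ in $\mathbb R^d$, with standard normal seeds. Suppose that:*

- *the coefficients and their derivatives up to order $q+1$ are bounded, $\Sigma_t(\phi)^{-1}$ is bounded, and $\|B_t(\phi)\|\le\rho<1$;*
- *$\psi_t=-\log g_t$ is bounded below, and it and its derivatives in $(x,\theta)$ up to order $q+1$ are $O(e^{C|x|})$;*
- *$\psi_t(\cdot,\phi)$ is convex and tends to infinity as $|x|\to\infty$, uniformly in $t$.*

*Then Assumptions 1–3 hold.*

This includes both models studied numerically in [23], at stable parameter values. The linear Gaussian model requires bounded observations. The stochastic volatility model has $\psi_t(x)=x/2+(y_t^*)^2e^{-x}/2$ up to a constant, and requires $|y_t^*|$ to stay in a compact subset of $(0,\infty)$.

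*Proof.* Under $P^x_{k,t}$, the vector $\mathbf x=(x_{k+1},\dots,x_t)$ has density proportional to $e^{-\mathcal H}$, where

$$\mathcal H(\mathbf x)=\tfrac12\mathbf x^\top Q\mathbf x-\mathbf a^\top\mathbf x+\sum_r\psi_r(x_r).$$

The matrix $Q$ is block tridiagonal with $cI\preceq Q\preceq CI$. Also, $|a_r|\le C(1+|x|\mathbf 1\{r=k+1\})$.

*Moments.* Fix $r_0$, and put $\omega_r=e^{-\delta|r-r_0|}$ and $y_r=\omega_rX_r$. Integration by parts gives $E[X_r\cdot\nabla_r\mathcal H]=d$. Multiply by $\omega_r^2$ and sum over $r$.

For small $\delta$, the term containing $Q$ is at least $(c-C\delta)|\mathbf y|^2\ge c|\mathbf y|^2/2$. By convexity, $X_r\cdot\nabla\psi_r(X_r)\ge X_r\cdot\nabla\psi_r(0)\ge-C|X_r|$. Therefore

$$E|\mathbf y|^2\le C+C(1+\omega_{k+1}|x|)\,(E|\mathbf y|^2)^{1/2},$$

and so

$$E^x_{k,t}|X_{r_0}|^2\le C+Ce^{-2\delta(r_0-k)}|x|^2. \tag{16}$$

This gives Assumption 3(a) with $V(x)=|x|^2$.

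*Synchronization.* If $\mathcal H$ is $c$-strongly convex, every 1-Lipschitz function $f$ satisfies $Ee^{\eta(f-Ef)}\le e^{\eta^2/(2c)}$ [3]. With (16), this bounds every exponential moment of $|X_r|$, and hence of $|U_r|$, uniformly in time and for $x$ in any fixed ball.

The parameter derivatives of $X_r$ are affine in the seeds, with geometrically decaying coefficients. Two runs sharing their seeds after $k$ differ at time $r$ by $B_r\cdots B_{k+1}(X_k'-X_k)$. This difference and its parameter derivatives decay geometrically in every moment. The growth bound on $\psi_r$ and Hölder's inequality now give Assumption 2. They also give the bound in Assumption 3(b) on every ball.

*Look-ahead weights.* By (14), the ratio $h_{r,t}(x)/h_{r,t}(0)$ is bounded above and below on each ball. It follows that $h_{r,t}(0)\ge c_0h_{r+1,t}(0)$ for some $c_0>0$. Applying (16) under $P_{s,r-1}$ gives, in the same way,

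$$Z_{s,t}/Z_{s,r-1}\ge c\,h_{r,t}(0).$$

Choose a ball outside which every $g_r\le c_0/2$, and set $M_r=\sup_xg_r(x)h_{r,t}(x)/h_{r,t}(0)$. For all $x$ we have $h_{r,t}(x)\le M_{r+1}h_{r+1,t}(0)$. Considering $x$ inside and outside the ball separately gives

$$M_r\le\max(C,M_{r+1}/2).$$

Since $M_t\le C$, all $M_r$ are bounded. This proves Assumption 1. □

### 6.3. Non-Reparametrizable Process Models

Let the state space be countable. As in Section 3.4 of [23], suppose that each step draws discrete random variables $\chi$ with a known mass function $p_t(\chi|x,\theta)$, and computes the next state from $(x,\chi)$. The support must not depend on $\theta$. The transition probability, which sums over all $\chi$, is not needed.

Simulate at $\phi$, and use the weight

$$G_t=g_t(X_t,\theta)\,p_t(\chi|x,\theta)/p_t(\chi|x,\phi).$$

This leaves the likelihood unchanged. Let $U_t$ contain a separate independent seed for each state $x$, generated only when first needed.

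**Proposition 12.** *Suppose $\log g_t$ is bounded, as are the parameter derivatives of $\log g_t$ and $\log p_t$ of orders $1,\dots,q+1$. Suppose also that, for some $n_0$, some $\delta>0$ and some mass function $\nu$,*

$$\delta\,\nu(x')\le\mathbb P_\phi(X_{k+n_0}=x'\,|\,X_k=x)\le\nu(x')/\delta\qquad\text{for all }k,x,x'.$$

*Then Assumptions 1–3 hold.*

The mixing condition holds for every finite, irreducible, aperiodic chain.

*Proof.* Bounded weights and the mixing condition give $h_{k,t}(x)\le Ch_{k,t}(x')$, and hence Assumption 1. They also show that, under a smoothing distribution and given the past, the next $n_0$ seeds have density at least $c$ with respect to $du$.

Under $du$, two runs sharing their seeds move independently until they meet. They therefore meet within $n_0$ steps with probability at least $\delta^2\sum_x\nu(x)^2$. So the meeting time has a geometric tail under every smoothing distribution.

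After the meeting, the functions $w_r$ agree on the two runs. Before it, they are bounded in $|\cdot|_q$. Assumptions 2 and 3 follow with $V=0$. □

### 6.4. Chaotic Simulators

Consider $X_t=2X_{t-1}+\theta+\eta(U_t)\bmod1$, where $\eta$ is a smooth diffeomorphism of the circle. Here $\partial_\theta X_t=2^t-1$, so the pathwise derivatives used in [23, 24] explode. Differentiating with respect to the seed repairs this. The same repair works for nonlinear simulators with many substeps between observations.

**Proposition 13.** *Let the state space be a torus $\mathbb R^d/\mathbb Z^d$, and let the seeds be uniform on a torus. Suppose $\log G_t$ is bounded, the derivatives of $F_t$ and $\log G_t$ in $(x,u,\theta)$ up to order $q+3$ are bounded, and*

$$\partial_uF_t\,(\partial_uF_t)^\top\succeq cI.$$

*Then there is a model with the same likelihood near $\phi$ that satisfies Assumptions 1–3. One call to it takes a bounded number of calls to the original model.*

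*Proof.* Drop $t$ and lift $F$ to Euclidean space. For $x\in[-1,2]^d$, a seed $v$ and a large integer $M$, set $u_0=v$ and

$$u_{i+1}=u_i-\frac1M\big[(\partial_uF)^+\partial_xF\big](ix/M,u_i,\theta)\,x,\qquad0\le i<M,$$

where $+$ denotes the pseudoinverse. For large $M$, each step is a diffeomorphism of the seed torus with Jacobian within $1/2$ of the identity. The discrete Gronwall inequality bounds $\partial_xu_i$ uniformly in $M$. Define

$$\tilde F(x,v,\theta)=F(x,u_M,\theta)-\lfloor F(0,v,\phi)\rfloor,\qquad\tilde G(x,v,\theta)=G(x,u_M,\theta)\det\partial_vu_M.$$

Modulo 1, $\tilde F$ equals $F(x,u_M,\theta)$. Changing variables from $v$ to $u_M$ at each time shows that the likelihood is unchanged.

By the choice of $u_{i+1}$, the first-order term of

$$F((i+1)x/M,u_{i+1},\theta)-F(ix/M,u_i,\theta)$$

vanishes. By Taylor's formula, this difference and its derivative in $x$ are $O(M^{-2})$. Summing over $i$ shows that $F(x,u_M,\theta)-F(0,v,\theta)$ and its derivative in $x$ are $O(1/M)$.

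Fix $M$ large and take $\theta$ near $\phi$. Then $\tilde F$ maps $[-1,2]^d$ into itself with $\|\partial_x\tilde F\|\le1/2$. The functions $\tilde F$ and $\log\tilde G$ are bounded, as are their derivatives in $(x,\theta)$ up to order $q+1$. Proposition 10 applies. □

## 7. Discussion

We have shown the following under Assumptions 1–3.

1. The log-likelihood per observation and its derivatives have unbiased plug-and-play estimates of constant cost and bounded variance.
2. Averaging these estimates gives a derivative with all four properties requested in [23], at the optimal rate.
3. Local likelihood ratios, and maximization under strong concavity, have cost linear in the horizon.

### 7.1. Obstacles and Limitations

The results concern scaling in $T$ and $J$. The constants in the proofs are very large for slowly synchronizing models, and the exponent $m$ is not optimized. Runtime is controlled only in expectation. We report no numerical experiments, and make no claim to outperform a well-tuned DMOP-$\alpha$ at practical budgets. Where fixed-lag smoothing applies and $J$ is much larger than $T$, our gain over it in mean squared error is only logarithmic.

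The assumptions are uniform in time. On unbounded state spaces this restricts the observations, so Proposition 11 does not give constants uniform in $T$ for data drawn from the model itself. Proposition 13 needs a sufficiently large $M$, and Jacobians whose cost grows with the dimension.

### 7.2. Future Work

It remains open whether the same rate holds for unbounded data from the model, or for chaotic simulators whose noise reaches only some directions. It would also be useful to draw the crossover pairs from the particles of the forward pass, which could save most of the auxiliary simulation.
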